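# Optimal convergence rates for the quasi-Monte Carlo acceptance-rejection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Ökten proved that the acceptance-rejection method, driven by a low-discrepancy sequence, produces points whose discrepancy from the target distribution tends to zero. We determine, up to logarithmic factors, the best root mean square rate that any driver sequence can give when the acceptance function has bounded Hardy–Krause variation. After $N$ trials it is $N^{-3/4}$ in dimension $s=1$ and $N^{-2/3}$ in every dimension $s\ge2$. For $s\ge3$, no low-discrepancy driver attains this rate, and we find the exact trade-off between the discrepancy of the driver and that of the accepted points. For smooth univariate densities the optimal rate is $N^{-4/5}$. We also show that, in each dimension, one deterministic driver gives $N^{-2/3+\varepsilon}$ for all infinitely differentiable acceptance functions.

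## 1. Introduction

Simulation requires samples from nonuniform distributions, and acceptance-rejection is a common way to obtain them. For a target in dimension $s$, each trial consumes one point of the unit cube in dimension $d=s+1$. The first $s$ coordinates produce a proposal, and the last decides whether it is kept. The sequence of these points is called the driver. With independent uniform points, the error after $N$ trials is of order $N^{-1/2}$.

The quasi-Monte Carlo (QMC) method uses more evenly spread points. The indicator of the acceptance region usually has infinite variation, so the Koksma–Hlawka inequality says nothing about the result. Moskowitz and Caflisch [17] and Wang [21] therefore replaced the indicator by continuous weights. Nguyen and Ökten [18, Theorem 2.1], extending a result of Wang, showed that the unweighted algorithm also converges. Their theorem gives no rate.

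How fast can the convergence be? Zhu and Dick [22] proved the rate $N^{-1/d}$ for nets under a convexity condition. For stratified random drivers they obtained $N^{-1/2-1/(2d)}(\log N)^{1/2}$ when the boundary of the acceptance region has finite Minkowski content [23]. That paper also has better bounds for nets when the density has special structure. Related variance bounds for scrambled nets are due to He and Wang [13] and Liu [15]. In the general bounds, any advantage over Monte Carlo disappears as $s$ grows. For $s=1$ and densities with nonvanishing curvature, Zhu and Dick [24] reached $N^{-2/3}$ deterministically and left higher dimensions open. Rates near $N^{-1}$ are available if the points are tailored to the target [1] or carry weights [11]. Here the driver does not depend on the target and there are no weights.

In this paper we construct drivers with rate $N^{-2/3}$, up to logarithms, in every dimension. This improves the exponent of [23] for all $s\ge3$. We assume that the acceptance function has bounded variation, which holds for every $C^s$ function on the closed cube but excludes jumps along oblique surfaces. We prove matching lower bounds, which also show that an optimal driver cannot have low discrepancy when $s\ge3$. For smooth univariate densities we raise the exponents $3/4$ of [23] and $2/3$ of [24] to the optimal value $4/5$.

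## 2. The acceptance-rejection algorithm

Let $f$ be a density on $\mathbb R^s$ with distribution function $F$. Let $g$ be a product of univariate densities, each positive on an interval and zero elsewhere, and let $G^{-1}$ invert their distribution functions coordinatewise. Assume $f\le Cg$. The *acceptance function* is
$$h=\frac{f}{Cg}\circ G^{-1}.$$
We regard it as a Borel function from $[0,1]^s$ to $[0,1]$. Its integral is $1/C$. We write $V(h)$ for its Hardy–Krause variation, anchored at $\mathbf 1=(1,\dots,1)$.

**Algorithm 1: Acceptance-rejection with a given driver [18].**

1. Input a sequence $\omega$ of points $(u_n,v_n)\in(0,1)^s\times(0,1)$.
2. For $n=1,2,\dots$, accept $G^{-1}(u_n)$ if $v_n\le h(u_n)$, and reject it otherwise.

Let $\omega_N$ be the first $N$ driver points. Let $Q_{\kappa(N)}$ be the list of the $\kappa(N)$ points accepted from them, counted with multiplicity. Its $F$-star discrepancy is
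$$D_F^*(Q_{\kappa(N)})=\sup_{\alpha\in\mathbb R^s}\left|\frac{\#\{x\in Q_{\kappa(N)}:x<\alpha\}}{\kappa(N)}-F(\alpha)\right|,$$
taken to be $1$ if $\kappa(N)=0$. The ordinary star discrepancy of the driver is $D^*(\omega_N)$.

Throughout, $d=s+1$, $N\ge2$, $\{x\}$ is the fractional part, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Constants in $\lesssim$ depend only on $s$ and on the parameter $\beta$ below.

Our driver offers each proposal several times, with different thresholds. Let $P$ be the distribution function of the beta distribution $\mathcal B(s+2,s+2)$, with $P^{-1}(0)=0$.

**Algorithm 2: A clustered driver with parameter $\beta\in[2/3,1]$.**

1. Generate a Sobol' sequence $z_m=(x_m,y_m)\in(0,1)^s\times(0,1)$, $m\ge1$, with nested uniform scrambling [19].
2. For $j=0,1,\dots$
   - Set $n_j=2^{j/\beta}$, $R_j=\lceil n_j^{1-\beta}\rceil$ and $H_j=n_j^{(3\beta-2)/d}$.
   - For $m=2^j,\dots,2^{j+1}-1$, output the cluster
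$$\big(x_m,\ \{y_m+P^{-1}(r/R_j)/H_j\}\big),\qquad r=0,\dots,R_j-1.$$

For $\beta=1$ this is the scrambled Sobol' sequence itself. For $\beta=2/3$ the $m$th proposal is offered about $\sqrt m$ times, which resembles systematic resampling (see [12]). Put
$$\gamma(\beta)=\frac{2s-(s-2)\beta}{2s+2},\qquad\text{so that}\qquad \gamma(2/3)=\frac23,\quad \gamma(1)=\frac12+\frac1{2d}.$$

**Theorem 2.1.** *The driver of Algorithm 2 satisfies $D^*(\omega_N)\lesssim N^{-\beta}(\log N)^d$ almost surely. If $V(h)<\infty$, then*
$$\big\|D_F^*(Q_{\kappa(N)})\big\|_2\lesssim C\,(1+V(h))^{s/2}\,N^{-\gamma(\beta)}(\log N)^{3d/2}.$$
*For each such $h$, we also have $D_F^*(Q_{\kappa(N)})=O(N^{-\gamma(\beta)}(\log N)^{3d/2})$ almost surely.*

For the converse, let $\mathcal H$ be the class of continuous acceptance functions with $\max h=1$, $\int h\ge1/4$ and $V(h)\le3$, used with the uniform proposal. For any random or deterministic driver, define
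$$E_N=\sup_{h\in\mathcal H}\big\|D_F^*(Q_{\kappa(N)})\big\|_2,\qquad D_N=\|D^*(\omega_N)\|_2 .$$

**Theorem 2.2.** *For every driver and every $N$,*
$$E_N\gtrsim\begin{cases}N^{-3/4},&s=1,\\ N^{-2/3}(\log N)^{-1/6},&s=2,\\ N^{-2/3},&s\ge3.\end{cases}$$
*If $s\ge3$, then moreover*
$$E_N^{\,2s+2}\,D_N^{\,s-2}\gtrsim N^{-2s}.\tag{2.1}$$

Combining the two theorems gives the optimal exponents.

**Corollary 2.3.** *The best possible rate for $E_N$ is $N^{-3/4+o(1)}$ if $s=1$ and $N^{-2/3+o(1)}$ if $s\ge2$. For $s\ge2$ and $2/3\le\beta\le1$, the best possible rate among drivers with $D_N\le N^{-\beta+o(1)}$ is $N^{-\gamma(\beta)+o(1)}$.*

The theorems are proved in Sections 4 and 5. Both proofs use the local error
$$Z_N(h,B)=\#\{n\le N:u_n\in B,\ v_n\le h(u_n)\}-N\int_Bh,$$
where $B$ is a box, that is, a product of intervals. Put $Z_N^*(h)=\sup_t|Z_N(h,[0,t))|$.

**Lemma 2.4.** *We have $D_F^*(Q_{\kappa(N)})\le2CZ_N^*(h)/N$. If $p\ge\max(2,\log N)$, then*
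$$\|Z_N^*(h)\|_p\lesssim1+\sup_t\|Z_N(h,[0,t))\|_p .$$

*Proof.* Write $\kappa=\kappa(N)$. If $\kappa=0$, then $Z_N^*(h)\ge N/C$. Otherwise let $A\le\kappa$ count the accepted points with $u_n\in[0,t)$. Then
$$\Big|\frac A\kappa-C\int_{[0,t)}h\Big|\le\frac A\kappa\cdot\frac CN\Big|\frac NC-\kappa\Big|+\frac CN|Z_N(h,[0,t))|\le\frac{2C}NZ_N^*(h).$$
By monotonicity in $t$, the quantity $Z_N^*(h)$ exceeds the maximum over $t\in\{0,1/N,\dots,1\}^s$ by at most $s$. Taking this maximum costs a factor $(N+1)^{s/p}\lesssim1$ in $L^p$. ∎

Almost sure bounds will follow from Markov's inequality and the Borel–Cantelli lemma, in this form:
$$\|X_N\|_{p_N}\le a_N\ \text{ and }\ p_N\ge\log N\quad\Longrightarrow\quad |X_N|\le e^2a_N\ \text{ eventually, almost surely.}\tag{2.2}$$

## 3. Error bounds

We need two estimates for scrambled Sobol' points. They rest on the Haar expansion used by Owen [20]. An error bound with the square root of a variation was obtained for different random point sets by Bansal and Jiang [2].

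Let $S\subseteq\{1,\dots,d\}$ and let $I\subseteq[0,1]^S$ be a closed box. Write $\Delta_I\phi$ for the mixed difference of $\phi$ over $I$, a function of the remaining variables. Define
$$W_S(\phi)=\sup\sum_I\|\Delta_I\phi\|_\infty,\qquad W_\emptyset(\phi)=\|\phi\|_\infty,\qquad W(\phi)=\max_SW_S(\phi).$$
Here $\|\cdot\|_\infty$ is the pointwise supremum, $I$ runs over the cells of a grid, and the outer supremum is over all grids. By refinement, $W_S$ also bounds the sum over any finite family of nonoverlapping boxes.

**Lemma 3.1.** *For $S\ne\emptyset$ we have $W_S(\phi)\le V(\phi)$. Multiplying $\phi$ by $\mathbf 1[x_i<t]$ at most doubles $W(\phi)$.*

*Proof.* We have
$$\Delta_I\phi(x)=\sum_{T\subseteq S^c}(-1)^{|T|}\Delta_{I\times[x_T,\mathbf 1]}\phi(\mathbf 1).$$
For fixed $T$, the boxes $I\times[x_T,\mathbf 1]$ do not overlap, even if $x$ depends on $I$. Summing over $I$ and $T$ proves the first claim.

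Multiplication by $\mathbf 1[x_i<t]$ does not increase $W_S$ if $i\notin S$. If $i\in S$, at most one layer of cells is cut by $t$, and that layer contributes at most $W_{S\setminus\{i\}}(\phi)$. ∎

We use two standard properties of the Sobol' sequence $(z_m^0)$; see [10].

- **(S1)** There is $t_0=t_0(d)$ with the following property. If $n\ge t_0$ and the sequence is cut into consecutive runs of length $2^n$, each run has $2^{t_0}$ points in every dyadic box of volume $2^{t_0-n}$.
- **(S2)** In each coordinate, the first $2^n$ points lie in different dyadic intervals of length $2^{-n}$.

Property (S1) implies that the first $M$ points have star discrepancy $\lesssim(\log2M)^d/M$.

Nested scrambling attaches an independent fair sign $\epsilon_{i,I}$ to each coordinate $i$ and dyadic interval $I$. This sign decides whether the next binary digit is flipped for the points whose original $i$th coordinate lies in $I$. Scrambling preserves (S1) and (S2) almost surely, and makes each point uniform [19]. Put
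$$S_M(\phi)=\sum_{m\le M}\phi(z_m)-M\int\phi .$$

**Lemma 3.2.** *Let $\phi$ be a Borel function with $|\phi|\le1$, let $p\ge2$, and put $\Lambda=p^{d/2}(\log2M)^d$. Then*
$$\|S_M(\phi)\|_p\lesssim\Lambda\,W(\phi)^{1/2},\tag{3.1}$$
$$\|S_M(\phi)\|_p\lesssim\Lambda\Big(M\int|\phi|\Big)^{1/2}+\Lambda^2.\tag{3.2}$$

*Proof.* Let $L=\lceil\log_2M\rceil$. Let $\phi_L$ be the average of $\phi$ on dyadic cubes of side $2^{-L}$, and put $\rho=\phi-\phi_L$.

A *shape* $k$ consists of a nonempty set $S$ and integers $0\le k_i<L$ for $i\in S$. There are fewer than $(L+1)^d$ shapes. A box of shape $k$ is a product $J=\prod_{i\in S}J_i$ of dyadic intervals of lengths $2^{-k_i}$, with the other coordinates unrestricted. Let $w_J$ be the product of the $\pm1$ Haar functions of the $J_i$. Then
$$\phi_L-\int\phi=\sum_k\phi_k,\qquad\phi_k=\sum_{J\text{ of shape }k}c_Jw_J,\qquad c_J=\frac1{|J|}\int\phi\,w_J .$$

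Fix $k$ and put $b_J=\sum_{m\le M}w_J(z_m^0)$. Apply (S1) with $n=t_0+d+\sum k_i$. Complete runs contribute zero to $b_J$, and the incomplete run has at most $2^{t_0+d}$ points in $J$. Hence $|b_J|\le2^{t_0+d}$.

Condition on the signs $\epsilon_{i,I}$ with $i\in S$ and $|I|>2^{-k_i}$. They determine a permutation $\pi$ of the boxes of shape $k$, and
$$S_M(\phi_k)=\sum_Jc_{\pi J}\,b_J\prod_{i\in S}\epsilon_{i,J_i}.$$
Different boxes give different monomials. Bonami's inequality [6] states that a polynomial $X$ of degree at most $d$ in independent fair signs satisfies $\|X\|_p\le(p-1)^{d/2}\|X\|_2$. Applying it conditionally gives
$$\|S_M(\phi_k)\|_p\lesssim p^{d/2}\|\Sigma_k\|_p^{1/2},$$
where $\Sigma_k$ is the sum of $c_J^2$ over the boxes of shape $k$ that contain one of $z_1,\dots,z_M$.

Next condition on all signs attached to intervals longer than $2^{-L}$. By (S2), the points $z_1,\dots,z_M$ are then independent and uniform in their cubes. So the $\rho(z_m)$ are conditionally independent with mean zero. Symmetrization and Khintchine's inequality give
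$$\|S_M(\rho)\|_p\lesssim p^{1/2}\|\Sigma'\|_p^{1/2},\qquad\Sigma'=\sum_{m\le M}\rho(z_m)^2 .$$
Adding the estimates, we obtain
$$\|S_M(\phi)\|_p\lesssim\Lambda\Big(\max_k\|\Sigma_k\|_p+\|\Sigma'\|_p\Big)^{1/2}.\tag{3.3}$$

Each $c_J$ is $\pm2^{-|S|}$ times an average of mixed differences over boxes inside $J$, and $|c_J|\le1$. Therefore $\Sigma_k\le\sum_J|c_J|\le W(\phi)$. Also, $|\rho(z_m)|$ is at most the oscillation of $\phi$ on the cube containing $z_m$. Changing one coordinate at a time and using (S2), we see that these oscillations sum to at most $dW(\phi)$. Thus $\Sigma'\le2dW(\phi)$, and (3.1) follows.

For (3.2), put $a=\int|\phi|$. Let $U\le2M$ be the supremum of $\|S_M(\psi)\|_p$ over all Borel $\psi$ with $|\psi|\le1$ and $\int|\psi|\le a$. For any $\phi$ in this class, $\phi_k^2$ and $\rho^2/4$ belong to the class as well, and $\Sigma_k\le\sum_{m\le M}\phi_k^2(z_m)$. So (3.3) gives $U\lesssim\Lambda(Ma+U)^{1/2}$, which implies (3.2). ∎

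## 4. Smoothing

The smoothed algorithms of [17, 21] give each proposal a fractional weight. A cluster produces such a weight, up to a rounding error, through the number of its accepted points. Wide clusters give a weight of small variation, while narrow clusters confine the rounding error to a small set.

**Lemma 4.1.** *Let $R\ge1$ be an integer, let $H\ge1$, and put $\tau_r=P^{-1}(r/R)/H$ and*
$$\Theta(x,y)=\sum_{r=0}^{R-1}\mathbf 1\big[\{y+\tau_r\}\le h(x)\big].$$
*Then $\Theta=R\Phi+\Psi$ except at finitely many values of $y$, where*
$$0\le\Phi\le1,\qquad V(\Phi)\lesssim H^s(1+V(h))^s,\qquad|\Psi|\le1,\qquad\int|\Psi|\le2/H.$$

*Proof.* Let $K(w)=\lfloor w\rfloor-1+P(H\{w\})$. This function is nondecreasing, belongs to $C^{s+1}(\mathbb R)$, and satisfies $K(w+1)=K(w)+1$. For $1\le k\le s+1$, the derivative $K^{(k)}$ is periodic, and
$$\|K^{(k)}\|_\infty\lesssim H^k,\qquad\int_0^1|K^{(k)}|\lesssim H^{k-1}.\tag{4.1}$$
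Counting the indices with $\tau_r\le\{w\}$ gives
$$\sum_r\lfloor w-\tau_r\rfloor=RK(w)+q(w),$$
where $0\le q\le1$, and $q(w)=0$ if $\{w\}\ge1/H$. For $w\notin\mathbb Z$ and $c\in[0,1]$ we have $\mathbf 1[\{w\}\le c]=\lfloor c-w\rfloor-\lfloor-w\rfloor$. We may therefore take
$$\Phi(x,y)=K(h(x)-y)-K(-y),\qquad\Psi(x,y)=q(h(x)-y)-q(-y).$$
Only the bound on $V(\Phi)$ remains to be proved.

The function $y\mapsto\Phi(\mathbf 1,y)$ has variation at most $2$. Now fix a nonempty $S\subseteq\{1,\dots,s\}$, set the other coordinates of $x$ equal to $1$, and take a grid in $[0,1]^S$. For a cell $I$, let $h_I$ be the multilinear function on $[0,1]^S$ whose values at the vertices are those of $h$ at the corresponding vertices of $I$. For nonempty $T\subseteq S$, the derivative $\partial_Th_I$ is a convex combination of mixed differences over the projection $I_T$. Hence $|\partial_Th_I|\le\|\Delta_{I_T}h\|_\infty$.

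Write the mixed difference as the integral of the mixed derivative and apply the chain rule. For $l=0,1$ this gives
$$\big|\Delta_IK^{(l)}(h-y)\big|\le\sum_{\mathcal P}\ \prod_{T\in\mathcal P}\|\Delta_{I_T}h\|_\infty\int_{[0,1]^S}\big|K^{(l+|\mathcal P|)}(h_I(\theta)-y)\big|\,d\theta,$$
where $\mathcal P$ runs over the partitions of $S$.

For the variation in the variables $x_S$, use $l=0$ and $y=1$. For the variation in $(x_S,y)$, use $l=1$ and integrate over $y\in[0,1]$. In both cases (4.1) bounds the integral by a constant times $H^{|\mathcal P|}$. The sum over $I$ of the products factorizes, and is at most $V(h)^{|\mathcal P|}$ by Lemma 3.1. Since $|\mathcal P|\le s$, the bound follows. ∎

*Proof of Theorem 2.1.* Stage $j$ of Algorithm 2 outputs at least $n_j$ points. So if $\omega_N$ ends in stage $J$, then $n_J\lesssim N$.

The complete clusters of stage $j$ form $R_j$ translates, modulo one, of a run of consecutive Sobol' points. There is at most one incomplete cluster. Hence
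$$ND^*(\omega_N)\lesssim(\log N)^d\sum_{j\le J}R_j .$$
This proves the first assertion for $\beta<1$. For $\beta=1$ it follows directly from (S1).

Fix $B=[0,t)$ and write $\gamma=\gamma(\beta)$. Let $\Theta_j$ be the function of Lemma 4.1 with parameters $R_j,H_j$. Since $\int\mathbf 1_B\Theta_j=R_j\int_Bh$, the contribution of stage $j$ to $Z_N(h,B)$ is a difference of two sums $S_M(\mathbf 1_B\Theta_j)$ with $M\le\min(N,2^{j+1})$, up to an error of at most $R_j$.

Apply (3.1) and Lemma 3.1 to $\mathbf 1_B\Phi$, and apply (3.2) to $\mathbf 1_B\Psi$. With $\Lambda=p^{d/2}(\log N)^d$, the contribution of stage $j$ has $L^p$ norm
$$\lesssim\Lambda(1+V(h))^{s/2}R_jH_j^{s/2}+\Lambda\,(2^j/H_j)^{1/2}+\Lambda^2 .$$
Both $R_jH_j^{s/2}$ and $(2^j/H_j)^{1/2}$ are $\lesssim n_j^{1-\gamma}$, because
$$1-\beta+\frac{s(3\beta-2)}{2s+2}=\frac\beta2-\frac{3\beta-2}{2s+2}=1-\gamma .$$
Summing the geometric series gives, for all $p\ge2$,
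$$\|Z_N(h,[0,t))\|_p\lesssim\Lambda(1+V(h))^{s/2}N^{1-\gamma}+\Lambda^2\log N.\tag{4.2}$$
Take $p=\max(2,\log N)$. The last term is absorbed by the first, since $1-\gamma\ge1/4$. Lemma 2.4 and (2.2) complete the proof. ∎

Exact repetition of proposals is not essential. Replace $u_n$ by $\{u_n+2^{-n}\xi_n\}$, with independent uniform $\xi_n\in(0,1)^s$. The probability that the $n$th decision changes, or that the point wraps around, is $\lesssim2^{-n}(1+V(h))$. Almost surely this happens only finitely often. All other points with $n\ge\log_2N$ move by at most $1/N$ in each coordinate. So $Z_N^*(h)$ increases by $O(\log N)$, and the almost sure rate holds with distinct accepted points.

## 5. Lower bounds

We use the Fourier method of Beck [3] and the positivity argument of Cassels and Montgomery [16]. Anisotropic forms of this argument appear in [4, 5, 7, 8]. Here the slope of the test function is adapted to the frequency, and the lowest frequencies are controlled by the discrepancy of the driver.

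We first remove the normalization by $\kappa(N)$. Let $\mathcal A$ consist of the functions $h(u)=\sum_ih_i(u_i)$ with values in $[0,1]$, where each $h_i$ is continuous and monotone. Fix a nonincreasing $C^\infty$ function $\chi_-$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. Put $\chi_+(x)=\chi_-(1-x)$ and
$$h^\pm(u)=1-\chi_\pm(u_1)\,(1-h(u)).$$
For $h\in\mathcal A$ we have $V(h^\pm)\le1+2\sum_iV(h_i)\le3$, and $h^\pm=1$ on a slab of volume $1/4$. Thus $h^\pm\in\mathcal H$.

**Lemma 5.1.** *For $h\in\mathcal A$ and every box $B$, we have $\|Z_N(h,B)\|_2\lesssim NE_N$.*

*Proof.* Let $\bar h$ be $h^+$ or $h^-$. Let $A(B)$ count the points accepted in $B$ under $\bar h$, let $X$ be their $F$-star discrepancy, and put $\theta=\kappa(N)/(N\int\bar h)$. By inclusion-exclusion,
$$\Big|A(B)-\theta N\int_B\bar h\Big|\le2^sNX.$$
Let $B_0$ be the slab on which $\bar h=1$. Every proposal in $B_0$ is accepted, so $|A(B_0)-N/4|\le2^sNX_1$, where $X_1$ is the discrepancy for the acceptance function $1$. Comparing the two estimates on $B_0$ gives $|\theta-1|\lesssim X+X_1$. Hence $|Z_N(\bar h,B)|\lesssim N(X+X_1)$ for every box $B$. Finally, split $B$ at $u_1=1/2$, and use $h=h^-$ on the left part and $h=h^+$ on the right. ∎

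Let $\sigma$ be the empirical probability measure of $\omega_N$ minus Lebesgue measure. Let $D$ be the supremum of $\|\sigma(\Pi)\|_2$ over boxes $\Pi\subseteq(0,1)^d$. Then $0<D\le1$ and $D\lesssim D_N$. Lemma 5.1 for constant $h$ also gives $D\lesssim E_N$.

Fix a $C^\infty$ function $\zeta$ supported in $(1/4,3/4)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[1/3,2/3]$. For $\xi\in\mathbb Z^s$ and $\eta\in\mathbb Z$, put
$$b(\xi,\eta)=\mathbb E\Big|\int\zeta(v)\,e^{2\pi i(\xi\cdot u+\eta v)}\,d\sigma(u,v)\Big|^2 .$$
Below, $|\xi|$ is the maximum norm.

**Lemma 5.2.** *For real $\lambda,H\ge1$,*
$$\sum_{|\xi|<\lambda,\ |\eta|<H}b(\xi,\eta)\lesssim D^2H^2\lambda^{2s},\tag{5.1}$$
$$\sum_{|\xi|<\lambda,\ H\le|\eta|<2H}b(\xi,\eta)\lesssim E_N^2H^2\lambda^s\max(1,\lambda/H)^s.\tag{5.2}$$

*Proof.* A piecewise smooth function $\phi$ of one variable is a mixture of indicators of intervals, with total absolute weight at most $\|\phi\|_\infty+V(\phi)$. Suppose that a random signed measure $\nu$ on a box satisfies $\|\nu(\Pi)\|_2\le\varepsilon$ for all sub-boxes $\Pi$. Minkowski's inequality then gives
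$$\Big\|\int\prod_i\phi_i(x_i)\,d\nu\Big\|_2\le\varepsilon\prod_i\big(\|\phi_i\|_\infty+V(\phi_i)\big).\tag{5.3}$$

In particular, for every $(z,w)\in[0,1)^s\times[0,1)$,
$$\Big\|\int\zeta(v)\{v-w\}\prod_i\{u_i-z_i\}\,d\sigma\Big\|_2\lesssim D.$$
The $k$th Fourier coefficient of the fractional part has modulus $\gtrsim1/\max(1,|k|)$. Parseval's identity in $(z,w)$ gives (5.1).

For (5.2), put $A=2\lambda/H$ and $\delta=\min(1,1/(8sA))$. For $a\in[-A,A]^s$ define
$$T(a,z,w)=\int\mathbf 1_{[0,\delta)^s}(\{u-z\})\ \zeta(v)\ \big\{v-a\cdot\{u-z\}-w\big\}\,d\sigma .$$
We claim that $\|T(a,z,w)\|_2\lesssim E_N$.

The indicator restricts $u$ to at most $2^s$ boxes. On each such box $B$, the function $\ell(u)=a\cdot\{u-z\}$ is affine and $|\ell|\le1/8$. Extend $\ell$ from $B$ to the cube by moving each coordinate to the nearest point of the corresponding closed side of $B$. Then $c+\ell\in\mathcal A$ for $c\in[1/8,7/8]$.

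Use the coordinates $(u,y)$, where $y=v-\ell(u)$. The integrand vanishes unless $1/8<y<7/8$. By Lemma 5.1, the $\sigma$-measure of every sub-box of $B\times(1/8,7/8)$ in these coordinates has $L^2$ norm $\lesssim E_N$. On this region,
$$\zeta(v)=\sum_{k\in\mathbb Z}\hat\zeta(k)\,e^{2\pi iky}e^{2\pi ik\ell(u)} .$$
Each term, multiplied by $\{y-w\}$, is a product of univariate functions. So (5.3) gives
$$\|T(a,z,w)\|_2\lesssim E_N\sum_k|\hat\zeta(k)|(1+|k|)^d\lesssim E_N,$$
as claimed.

Parseval's identity in $(z,w)$ now yields, for every $a$,
$$\sum_{\xi}\sum_{\eta\ne0}\frac{b(\xi,\eta)}{\eta^2}\prod_{i=1}^s\frac{\sin^2\big(\pi\delta(\xi_i+a_i\eta)\big)}{(\xi_i+a_i\eta)^2}\lesssim E_N^2 .$$
Average over $a$. If $|\xi|<\lambda$ and $H\le|\eta|<2H$, then $\xi_i+a_i\eta$ is uniform on an interval of length at most $8\lambda$ that contains $[-\lambda,\lambda]$. Since $\delta\lambda\ge1/(16s)$, the average of each factor in the product is $\gtrsim\delta/\lambda$. As $1/\delta\lesssim\max(1,\lambda/H)$, this proves (5.2). ∎

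*Proof of Theorem 2.2.* We first show that, for all $\lambda,H_0\ge1$,
$$1\lesssim D^2H_0^2\lambda^{2s}+E_N^2N^2\lambda^{-s}+E_N^2\lambda^{2s}\sum_{i\ge0:\ 2^iH_0<\lambda}(2^iH_0)^{2-s}.\tag{5.4}$$
This is trivial if $D>1/12$. Otherwise $\mathbb E\sum_n\zeta(v_n)^2\ge N(1/3-D)\ge N/4$.

Put $L=16N\lambda^{-s}$. Take the product of Fejér kernels with frequencies $|\xi|<\lambda$ and $|\eta|<L$. It is nonnegative, its coefficients lie in $[0,1]$, and its value at zero is at least $\lambda^sL$. Insert these coefficients, expand the square, and keep only the diagonal terms. This gives
$$\sum_{|\xi|<\lambda,\ |\eta|<L}\Big|\frac1N\sum_n\zeta(v_n)e^{2\pi i(\xi\cdot u_n+\eta v_n)}\Big|^2\ge\frac{\lambda^sL}{N^2}\sum_n\zeta(v_n)^2 .$$
The right side has expectation at least $4$. The left side has expectation at most $2\sum b(\xi,\eta)+2\int\zeta^2$. Hence $\sum b(\xi,\eta)\ge1$ over this range. Apply (5.1) with $H=H_0$, and (5.2) with each $H=2^iH_0<L$. The terms with $H\ge\lambda$ sum to $\lesssim E_N^2L^2\lambda^s$, and (5.4) follows.

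Now take $H_0=1$ and use $D\lesssim E_N$.

- If $s=1$, then $1\lesssim E_N^2(\lambda^3+N^2/\lambda)$. Choose $\lambda=N^{1/2}$.
- If $s=2$, then $1\lesssim E_N^2(\lambda^4\log2\lambda+N^2/\lambda^2)$. Choose $\lambda^6=N^2/\log N$.
- If $s\ge3$, then $1\lesssim E_N^2(\lambda^{2s}+N^2/\lambda^s)$. Choose $\lambda^s=N^{2/3}$.

These choices give the three bounds on $E_N$.

It suffices to prove (2.1) with $D$ in place of $D_N$. Let $c>0$ be a small constant, and define $\lambda\ge1$ and $H_0$ by
$$\lambda^{s(s+1)}=N^2D^{2-s},\qquad H_0=\frac{c}{D\lambda^s}.$$
If $H_0<1$, then $D^3N^2>c^{s+1}$, and (2.1) follows from $E_N\gtrsim N^{-2/3}$. If $H_0\ge1$, the first term of (5.4) equals $c^2$ and is absorbed into the left side. The third term is $\lesssim E_N^2\lambda^{s^2}D^{s-2}=E_N^2N^2\lambda^{-s}$. Therefore $E_N^2\gtrsim\lambda^s/N^2$. Raising this to the power $s+1$ gives (2.1). ∎

Part of the argument survives for very smooth targets. Let $E_N^0$ be defined like $E_N$, but with the supremum only over the functions $h^\pm$ with $h\in\mathcal A$ affine. This family is bounded in every $C^k$ norm.

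**Theorem 5.3.** *For every $s\ge1$ and every driver,*
$$(E_N^0)^{2s+2}D_N^{\,s}\gtrsim N^{-2s-2}\qquad\text{and}\qquad E_N^0\gtrsim N^{-(2s+2)/(3s+2)}.$$

*Proof.* For affine $h$, Lemma 5.1 holds with $E_N^0$. In particular, $D\lesssim E_N^0$. If $H\ge32s\lambda$, then $A\le1/(16s)$ in the proof of (5.2). Each $\ell$ then extends affinely to the cube with $|\ell|\le1/8$, so (5.2) holds with $E_N^0$.

Taking $H_0=32s\lambda$ in the proof of (5.4), we get
$$1\lesssim D^2\lambda^{2s+2}+(E_N^0)^2N^2\lambda^{-s}.$$
Choose $\lambda=cD^{-1/(s+1)}$ with $c$ small. This gives $(E_N^0)^{2s+2}D^s\gtrsim N^{-2s-2}$. If the chosen $\lambda$ is less than $1$, the same inequality holds because $E_N^0\gtrsim D\gtrsim1$. Both assertions follow from $D\lesssim\min(D_N,E_N^0)$. ∎

Thus a low-discrepancy driver cannot beat the exponent $1/2+1/(2d)$ even on this smooth family.

## 6. Applications

### 6.1. Smooth univariate densities

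For $s=1$, Theorem 5.3 gives the lower bound $N^{-4/5}$. We attain it by placing the driver on steep parallel lines. The same exponent occurs in planar discrepancy theory [4, 5, 8], and the idea of using an anisotropic lattice to reach it is due to Brandolini and Travaglini [8].

Let $\varphi(0),\varphi(1),\dots$ be the van der Corput sequence in base 2. Every initial segment is a union of shifted equispaced grids whose sizes are distinct powers of $2$.

**Algorithm 3: A driver on slanted lines.** For $j=1,2,\dots$

1. Generate independent uniform numbers $y_m$, $0\le m<4^j$.
2. For $r=0,\dots,8^j-1$, and within each round $r$ for $m=0,\dots,4^j-1$, output $(u,v)$, where
$$v=\{y_m+\varphi(r)\},\qquad u=\{\varphi(m)+v/j\}.$$

**Theorem 6.1.** *Let $s=1$, and let $h$ be absolutely continuous with $\|h'\|_\infty+V(h')\le L$. With the driver of Algorithm 3,*
$$D_F^*(Q_{\kappa(N)})=O\big(N^{-4/5}(\log N)^{3/2}\big)$$
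*almost surely and in root mean square. In the latter bound the constant depends only on $L$ and $C$.*

*Proof.* Stages with $j<2L$ contain a number of points bounded in terms of $L$. So let $j\ge2L$, and fix $t$. For $x\in[0,1)$ put
$$I(x)=\big\{v\in[0,1):\ u=\{x+v/j\}\text{ satisfies }u<t\text{ and }v\le h(u)\big\}.$$
On either side of the possible wrap-around, both $u$ and $v-h(u)$ increase with $v$. Hence $I(x)$ consists of at most two intervals. With $T(u)=u-h(u)/j$, a change of variables gives
$$|I(x)|=j\sum_{k\in\mathbb Z}\big|\{u\in[0,t):T(u)\le x+k\le u\}\big|.$$
Put $\psi(w)=\{w\}-1/2$. Summing over a shifted grid of $n$ points, we obtain
$$\begin{aligned}\sum_{i<n}\big|I(\{\alpha+i/n\})\big|&=j\int_0^t\big(\lfloor n(u-\alpha)\rfloor-\lfloor n(T(u)-\alpha)\rfloor\big)\,du\\&=n\int_0^th+j\int_0^t\big(\psi(n(T(u)-\alpha))-\psi(n(u-\alpha))\big)\,du\\&=n\int_0^th+O(j/n).\end{aligned}\tag{6.1}$$
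The last step is an integration by parts. It uses that $\psi$ has a bounded primitive, and that $1/T'$ has supremum and variation at most $2$.

Consider any initial segment of stage $j$. A point with index $m$ is accepted in $[0,t)$ with probability $|I(\varphi(m))|$. By (6.1), each complete round contributes $O(j4^{-j})$ to the expected local error, and the incomplete round contributes $O(j)$. The total is $O(j2^j)$.

For fixed $m$, the values of $v$ form a union of $O(j)$ shifted grids. So the number of them in $I(\varphi(m))$ differs from its mean by $O(j)$. These $4^j$ deviations are independent, and by Hoeffding's inequality their sum has $L^p$ norm $O(\sqrt p\,j2^j)$.

Stage $j$ has $32^j$ points. Summing over the stages gives
$$\|Z_N(h,[0,t))\|_p\le c_L\sqrt p\,N^{1/5}\log N\qquad(p\ge2).\tag{6.2}$$
Lemma 2.4 and (2.2) finish the proof. ∎

### 6.2. Deterministic drivers

In Theorems 2.1 and 6.1, the exceptional event may depend on $h$. For smooth targets, one realization of the driver works for all of them. This gives, nonconstructively, rates beyond $N^{-1/2}$ in all the dimensions left open in [24], with no curvature assumption.

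**Theorem 6.2.** *Almost every sequence produced by Algorithm 2 has the following property. For every acceptance function $h\in C^\infty([0,1]^s)$ and every $\varepsilon>0$,*
$$D_F^*(Q_{\kappa(N)})=O\big(N^{-\gamma(\beta)+\varepsilon}\big).$$
*For $s=1$, the same holds for Algorithm 3 with $4/5$ in place of $\gamma(\beta)$.*

*Proof.* Let $\gamma$ be the relevant exponent, and fix integers $k\ge s+1$ and $L\ge1$. Let $\mathcal F$ consist of the smooth functions $[0,1]^s\to[0,1]$ whose derivatives of order at most $k$ are bounded by $L$. By Kolmogorov and Tikhomirov [14], $\mathcal F$ contains a $\delta$-net in the supremum norm with $\exp(O(\delta^{-s/k}))$ elements. Take $\delta=N^{-2}$.

For $\tilde h$ in the net, put $h_1=(1-1/N)\tilde h$ and $h_2=h_1+1/N$. Both lie in $\mathcal F$. If $\|h-\tilde h\|_\infty\le N^{-2}$, then
$$\mathbf 1[v\le h_1]-\mathbf 1[v\le1/N]\ \le\ \mathbf 1[v\le h]\ \le\ \mathbf 1[v\le h_2]+\mathbf 1[v>1-1/N].$$
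Indeed, $h<v\le h_1$ forces $v\le\tilde h<1/N$, and $h_2<v\le h$ forces $v>\tilde h>1-1/N$. It follows that
$$\sup_{h\in\mathcal F}Z_N^*(h)\le2Y_N+3,$$
where $Y_N$ is the maximum of $Z_N^*$ over all these $h_1,h_2$ and the constants $1/N$ and $1-1/N$.

Take $p=2+\log N+N^{2s/k}$. The number of functions in the maximum is $\exp(O(p))$. Lemma 2.4, with (4.2) or (6.2), therefore gives
$$\|Y_N\|_p=O\big(p^dN^{1-\gamma}(\log N)^{2d+1}\big).$$
By (2.2), almost surely
$$\sup_{h\in\mathcal F}Z_N^*(h)=O\big(N^{1-\gamma+2sd/k}(\log N)^{2d+1}\big).$$
This holds simultaneously for the countably many pairs $(k,L)$. Given $h$ and $\varepsilon$, choose $k>2sd/\varepsilon$ and then $L$ with $h\in\mathcal F$, and apply Lemma 2.4. ∎

### 6.3. Generating the gamma distribution

Cheng's algorithm [9] for the gamma distribution with shape $\alpha>1$ is one of those adapted to QMC in [18]. With $a=(2\alpha-1)^{-1/2}$ and $w=u/(1-u)$, its acceptance function is
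$$h(u)=\tfrac14\,e^{\alpha(1-w^a)}\,w^{a\alpha-1}(1+w)^2 .$$
All derivatives of $h$ tend to zero as $u\to1$. Since $a\alpha>1$, the derivative $h'$ is integrable at $0$. Theorem 2.1 with $\beta=1$ therefore gives the exponent $3/4$ for every $\alpha>1$. If $\alpha\ge4+2\sqrt3$, then $a\alpha\ge2$ and $h''$ is integrable, so Theorem 6.1 gives the exponent $4/5$.

## 7. Conclusions

For acceptance functions of bounded variation, the optimal exponent of the acceptance-rejection method is $2/3$ in all dimensions $s\ge2$. When $s\ge3$, every gain in the discrepancy exponent of the driver beyond $2/3$ lowers the exponent of the accepted points, by the exact amount given in Corollary 2.3.

These results are asymptotic. The constants and the powers of the logarithm grow with $s$, and we have not optimized them. The deterministic drivers of Theorem 6.2 are not explicit. For infinitely smooth acceptance functions with $s\ge2$, our bounds place the optimal exponent between $2/3$ and $(2s+2)/(3s+2)$, and we do not know its exact value.
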